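# How Far Can the NQZ Method Be Over-Relaxed on Symmetric Nonnegative Tensors?

Claude

*Autonomous unpublished manuscript*

**Abstract** The method of Li, Yang and He for the spectral radius of a nonnegative tensor has a parameter $p$, and $p=1$ gives the NQZ method. We study $p<1$ for weakly irreducible symmetric tensors of fixed order $m\ge3$. The Perron vector is locally attracting whenever $p>m/(2m-2)$, but global convergence allows a much smaller margin $\eta=1/p-1$. In dimension $n$ it holds for all such tensors, whatever their entries, if $\eta\le c/(n\log n)$, where $c>0$ depends only on $m$. For $n\ge10$ it fails for some tensor at $\eta=3/n$. In terms of a weighted diameter $\ell$ of the tensor, the worst-case margin has exact order $1/\ell$. A simple safeguard restores global convergence for $m/(2m-2)<p<1$.

**Keywords** Nonnegative tensor · Spectral radius · Over-relaxation · Global convergence · Uniform hypergraph

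**Mathematics Subject Classification** 15A18 · 15A69 · 65F15

## 1 Introduction

The Perron–Frobenius theorem was extended to irreducible tensors by Chang, Pearson and Zhang [1], and to weakly irreducible tensors by Friedland, Gaubert and Han [2]; see also [3]. Ng, Qi and Zhou [4] introduced a power method, the NQZ method, whose linear convergence for weakly primitive tensors is proved in [2, 5]. Li, Yang and He [6] raised the NQZ multiplier to the power $1/p$ and analysed the resulting method for positive integers $p$. The case $p=2$ is also the projective Krasnoselskii–Mann iteration of Gaubert and Stott [7]. The case $p=m/(m-1)$ is the power-like method of Bai, Li, Wu and Xu [8] for symmetric tensors. The results of Lins [9] cover all real $p>1$.

For $p\ge1$ the iteration preserves order. For $p<1$ it generally does not, and none of these results applies. Yet the tests in [6] converge for $p=0.9$, though not for $p=0.5$, and a smaller $p$ speeds up the slow modes. So we ask: *how far below 1 can $p$ be taken without losing global convergence?*

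The closest work we know concerns the Sinkhorn algorithm. Thibault, Chizat, Dossal and Papadakis [10] safeguard over-relaxation by a Lyapunov function. Lehmann, von Renesse, Sambale and Uschmajew [11] obtain a fixed safe range for positive matrices from the Birkhoff contraction ratio. Their margin is a negative power of the largest cross-ratio of the entries.

We answer the question for weakly irreducible symmetric tensors of order $m\ge3$. Put $\eta=1/p-1$.

1. The method converges from every positive vector if $0<\eta\le c_m/(n(1+\log\Delta))$, where $\Delta\le n^{m-1}$ is the largest number of nonzero entries in a row (Theorem 3.5). The sizes of the entries play no role.
2. It also does so if $0<\eta\le1/(200m^3\ell)$, where $\ell$ is the weighted diameter of Definition 2.1 (Theorem 3.3). For symmetric tensors that are indirectly positive in the sense of [6], $\ell$ is only logarithmic in the data.
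3. For every $\eta$ in the locally convergent range $0<\eta<(m-2)/m$, there are nonconvergent examples in each dimension $n\ge3/\eta$. There are also examples with $\ell=O_m(1/\eta)$, both among regular hypergraphs and among positive tensors (Section 5).

Thus, for fixed $m$, the second bound has the best possible order. The first is optimal up to the factor $1+\log\Delta$, and we do not know whether this factor is needed. The constants are small and not optimized.

Section 2 fixes the setting and treats local convergence. Section 3 proves the two global theorems, Section 4 gives the safeguard, and Section 5 contains the counterexamples.

Throughout, $d=m-1$, $\theta=1/p=1+\eta$ and $\beta=\theta/d$. We write $t^\pm=\max(\pm t,0)$ and $\operatorname{osc}u=\max_iu_i-\min_iu_i$. Functions of vectors and inequalities between vectors are entrywise.

## 2 Preliminaries

Unless stated otherwise, $\mathcal A=(a_{i_1\cdots i_m})$ is a weakly irreducible symmetric nonnegative tensor of order $m\ge3$ and dimension $n\ge2$, with spectral radius $\rho$. For $x>0$ put
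$$(\mathcal Ax^{d})_i=\sum_{i_2,\dots,i_m}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\qquad \lambda_i(x)=\frac{(\mathcal Ax^d)_i}{x_i^d}.$$
Let $\bar\lambda(x)$ and $\underline\lambda(x)$ be the largest and smallest $\lambda_i(x)$.

**Definition 2.1** An *edge* is a multiset $e=\{i_1,\dots,i_m\}$ with $a_e:=a_{i_1\cdots i_m}>0$. Its members are always counted with multiplicity. For $a>0$, let $D_a$ be the diameter of the graph joining two distinct indices when they lie in an edge with $a_e\ge a$. The *weighted diameter* is
$$\ell=\min_{a:\,D_a<\infty}D_a\bigl(1+\log(\rho/a)\bigr).$$
We let $\Delta$ be the largest number of nonzero entries with a given first index.

Weak irreducibility means that some $D_a$ is finite. If $\mathcal A$ is indirectly positive [6, Definition 2.10], then $D_a=1$ when $a$ is its smallest positive entry.

**Lemma 2.2** ([2, 3]) *Up to scaling, $\mathcal A$ has exactly one positive eigenvector $z$. Its eigenvalue is $\rho>0$, and $\underline\lambda(x)\le\rho\le\bar\lambda(x)$ for all $x>0$.*

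The following is Algorithm 2.15 of [6], with a real parameter and no stopping test.

**Algorithm 2.3**

*Step 1* Fix $p>0$ and a positive vector $x^{(0)}$.

*Step 2* For $k=0,1,\dots$, multiply each $x^{(k)}_i$ by $\lambda_i(x^{(k)})^{1/(pd)}$, and normalize the result to get $x^{(k+1)}$.

The algorithm *converges globally* if $x^{(k)}$ tends to the normalized Perron vector for every $x^{(0)}>0$. In that case $\bar\lambda(x^{(k)})$ and $\underline\lambda(x^{(k)})$ tend to $\rho$.

Scaling $\mathcal A$ does not change the normalized iterates. So in the lemmas and proofs of Sections 2–4 we take $\rho=1$ and $\sum z_i^m=1$, and we omit the normalization. With $u=\log x$ and $Tu=\frac1d\log(\mathcal Ax^d)$, the iteration is
$$u^{k+1}=u^k+\theta r^k=Tu^k+\eta r^k,\qquad r^k=Tu^k-u^k. \tag{2.1}$$
The map $T$ preserves order and commutes with adding constants, so it is nonexpansive for $\operatorname{osc}$. It fixes $u^*=\log z$.

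Let $\bar u_e$ be the mean of $u$ over $e$, and put $c_e=-\frac1d\log a_e$. Comparing a sum with its terms gives
$$(Tu)_i\ge\frac{m\bar u_e-u_i}{d}-c_e\quad\text{for every edge }e\ni i, \tag{2.2}$$
$$(Tu)_i\le\frac{m\bar u_e-u_i}{d}-c_e+\log\Delta\quad\text{for some edge }e\ni i. \tag{2.3}$$

Let $(I_1,\dots,I_m)$ take the value $(i_1,\dots,i_m)$ with probability $a_{i_1\cdots i_m}z_{i_1}\cdots z_{i_m}$. These random indices are exchangeable, with marginal $\pi_i=z_i^m$. On $L^2(\pi)$ define $Pf(i)=\mathbb E[f(I_2)\mid I_1=i]$ and $Q=I-P$. Finally, put
$$Z_k=\sum_i\mathrm e^{mu_i^k},\qquad \Gamma_k=\sum_i\mathrm e^{mu_i^k}\bigl(\mathrm e^{mr_i^k/2}-1\bigr)^2.$$

**Lemma 2.4**

1. *Every edge satisfies $a_e\le\min_{i\in e}z_i/\max_{i\in e}z_i$. In particular $c_e\ge0$.*
2. *$Q$ is self-adjoint, $0\preceq Q\preceq(m/d)I$, and its kernel consists of the constants.*
3. *If $Z_k$ is bounded, then so is $u^k$. If also $\Gamma_k\to0$ or $r^k\to0$, the normalized iterates converge to the Perron vector. This remains true if $\theta>0$ varies with $k$.*

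*Proof* (1) Let $i$ minimize $z$ on $e$. The eigenvalue equation gives $z_i^d\ge a_ez_i^{d-1}\max_{j\in e}z_j$.

(2) Exchangeability gives self-adjointness and the identities
$$\langle f,Qf\rangle=\tfrac12\mathbb E\bigl(f(I_1)-f(I_2)\bigr)^2,\qquad \mathbb E\Bigl(\sum_lf(I_l)\Bigr)^2=m^2\|f\|^2-md\langle f,Qf\rangle .$$
These give the bounds, and weak irreducibility identifies the kernel.

(3) Jensen's inequality gives $Tu-u^*\ge P(u-u^*)$, so $\sum_i\pi_ir_i^k\ge0$. Thus $\sum_i\pi_iu_i^k$ is nondecreasing. Since each coordinate is bounded above, $u^k$ is bounded. Either further assumption then makes every limit point a fixed point of $T$, and Lemma 2.2 applies. ∎

The local behaviour follows by standard linearization.

**Theorem 2.5** *If $p>m/(2d)$, the Perron vector is locally attracting, and every run converging to it converges R-linearly. The bound on $p$ cannot be lowered.*

*Proof* The derivative of (2.1) at $u^*$ is $I-\theta Q$. Modulo constants, its eigenvalues lie in $[1-\theta m/d,\,1)\subset(-1,1)$. For the tensor whose only edge is $\{1,\dots,m\}$, each step multiplies $u$ by exactly $1-\theta m/d$ modulo constants. This factor is at most $-1$ when $p\le m/(2d)$. ∎

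*Remark* Both symmetry and $m\ge3$ are needed for a margin independent of the entries. Take $n=2$, $a_{12\cdots2}=a_{21\cdots1}=1$, diagonal entries $\varepsilon>0$, and zeros elsewhere. The nontrivial eigenvalue of the derivative is $1-2\theta/(1+\varepsilon)$, so the Perron vector repels when $\varepsilon<\eta$. For $m=2$ this example is symmetric.

## 3 Global Convergence Analysis for Algorithm 2.3

We first show that an NQZ step decreases $Z_k$ by a definite amount. The pairwise form of the AM–GM inequality used below is the one in Kober's inequality [12].

**Lemma 3.1** *For $x>0$ and $y=(\mathcal Ax^d)^{1/d}$,*
$$\sum_iy_i^m\le\sum_ix_i^m-\frac1{2d}\sum_i\bigl(y_i^{m/2}-x_i^{m/2}\bigr)^2 .$$

*Proof* Put $F=(x/z)^{m/2}$, $G=(y/z)^{m/2}$ and $U=G-F$. Then
$$\|G\|^2=\sum_iy_i(\mathcal Ax^d)_i=\mathbb E\bigl[G(I_1)F(I_2)\cdots F(I_m)\bigr]^{2/m}.$$
By AM–GM, $(t_1\cdots t_m)^{2/m}$ is at most the mean of the products $t_lt_{l'}$ over $l<l'$. Hence
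$$m\|G\|^2\le2\langle G,PF\rangle+(m-2)\langle F,PF\rangle .$$
Substituting $P=I-Q$ and $2\langle G,F\rangle=\|G\|^2+\|F\|^2-\|U\|^2$, we get
$$d\bigl(\|F\|^2-\|G\|^2\bigr)\ge\|U\|^2+2\langle U,QF\rangle+m\langle F,QF\rangle\ge\|U\|^2-\tfrac1m\langle U,QU\rangle .$$
By Lemma 2.4(2), the right side is at least $(1-1/d)\|U\|^2\ge\frac12\|U\|^2$. ∎

This decrease pays for over-relaxation, except at coordinates that make a large upward jump.

**Lemma 3.2** *If $\eta>0$, $M\ge0$ and $8m^2\eta(1+M)\le1$, then*
$$Z_{k+1}\le Z_k-\frac{\Gamma_k}{4d}+\sum_{i:\,r_i^k>M}\mathrm e^{mu_i^{k+1}} .$$

*Proof* Write $\tau^\theta-1=\theta(\tau-1)+\chi(\tau)$, where
$$\chi(\tau)=2\theta\int_1^{\sqrt\tau}t\,(t^{2\eta}-1)\,dt .$$
For $0<t\le1$ we have $t(1-t^{2\eta})\le2\eta t\log(1/t)\le2\eta(1-t)$. For $1\le t\le\mathrm e^{mM/2}$ we have $2\eta\log t\le1$, so
$$t(t^{2\eta}-1)\le4\eta t\log t\le4\eta(1+\log t)(t-1).$$
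Both bounds are at most $|t-1|/(4d)$. Thus $\chi(\tau)\le\frac\theta{4d}(\sqrt\tau-1)^2$ for $\tau\le\mathrm e^{mM}$. For larger $\tau$ we use $\chi(\tau)\le\tau^\theta$. Now take $\tau=\mathrm e^{mr_i^k}$, sum with weights $\mathrm e^{mu_i^k}$, and apply Lemma 3.1. ∎

**Theorem 3.3** *Let $\mathcal A$ be weakly irreducible, symmetric and nonnegative, of order $m\ge3$. If*
$$0<\eta\le\frac1{200\,m^3\ell},$$
*then Algorithm 2.3 converges globally and R-linearly.*

*Proof* Let $a$ attain the minimum in Definition 2.1. Put $D=D_a$ and $N=4dD$, and call $e$ *strong* if $a_e\ge a$. Lemma 2.4(1) gives $\operatorname{osc}u^*\le\ell$. We claim that
$$\operatorname{osc}(T^Nu-u^*)\le\Bigl(1-\frac1{2m}\Bigr)\operatorname{osc}(u-u^*)+5\ell . \tag{3.1}$$

Let $j$ maximize $v=u-u^*$, and choose a strong edge $f\ni j$. Assign $f$ to its own members. To any other index $i$ assign a strong edge containing $i$ and an index one step closer to $f$. Let $S$ be the Markov matrix that moves from $i$ to a uniformly chosen one of the other $d$ members of its edge. By (2.2), $Tw\ge Sw-\frac1d\log(1/a)$ for every vector $w$.

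Along this chain the distance to $f$ never increases, and while positive it decreases with probability at least $1/d$. By Markov's inequality, the chain reaches $f$ within $3dD$ steps with probability at least $2/3$. It then moves as a simple random walk on the complete graph on the $m$ positions of $f$. After two or more further steps, each position has probability at least $(1-d^{-2})/m\ge3/(4m)$. Hence $(S^N)_{ij}\ge1/(2m)$ for all $i$, and
$$\max v\ \ge\ T^Nu-u^*\ \ge\ S^Nv-5\ell\ \ge\ \min v+\frac{\operatorname{osc}v}{2m}-5\ell .$$
This proves (3.1).

Put $\Omega_k=\operatorname{osc}(u^k-u^*)$. Then $\max_ir_i^k\le\Omega_k$, $\operatorname{osc}r^k\le2\Omega_k$ and $\Omega_{k+1}\le(1+2\eta)\Omega_k$. Since $2\eta N\le1/(8m)$, nonexpansiveness gives
$$\operatorname{osc}(u^{k+N}-T^Nu^k)\le\bigl((1+2\eta)^N-1\bigr)\Omega_k\le\frac{\Omega_k}{4m}.$$
Thus $\Omega_{k+N}\le(1-\frac1{4m})\Omega_k+5\ell$, and $\limsup\Omega_k\le20m\ell$.

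Lemma 3.2 applies with $M=21m\ell$, and its last sum is empty for large $k$. So $Z_k$ is bounded and $\Gamma_k\to0$. Lemma 2.4(3) and Theorem 2.5 finish the proof. ∎

*Remark* Suppose $\mathcal A$ is also indirectly positive, with largest row sum $\bar R$ and smallest positive entry $a$. Then $\eta\le1/\bigl(200m^3(1+\log(\bar R/a))\bigr)$ suffices.

To remove the dependence on the entries, we do not try to exclude large jumps. We show instead that they end far below the highest recent motion, where they contribute little to $Z_k$. Given $H_0$, define the *levels*
$$H_{k+1}=\max\Bigl(\{H_k-1\}\cup\bigl\{u_i^k,\ u_i^{k+1}:\ |r_i^k|>1\bigr\}\Bigr).$$
The next lemma is an inequality of Harnack type for the depth below this level.

**Lemma 3.4** *Put $C=40m$, $N=(2C)^4dn$ and $R=60N(1+\log\Delta)$. Suppose $\eta>0$ and $8m^2\eta(1+2CR)\le1$. If $H_0$ is large enough, then for all $i$, all $K$ and $0\le t\le\min(N,K)$,*
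$$u_i^K-u_i^{K-t}\le C\bigl(R+(H_K-u_i^K)^+\bigr). \tag{3.2}$$

*Proof* The hypothesis implies $\theta\le1.01$ and $\eta CN\le1/100$. Since $H_K\ge H_0-K$, we can choose $H_0$ so that (3.2) holds for $K\le3N$. Let $K>3N$, and assume (3.2) at all earlier times. All times below lie in the window $[K-3N,K]$. Adding one constant to all iterates and levels, we may assume $H_K=-3N$. Then $H_k\le0$ throughout the window.

*Step 1: high and low indices.* Call $j$ *high* if $u_j^k>R$ at some time in the window, and *low* otherwise. By the definition of the levels, a step of a coordinate with a positive endpoint has length at most $\theta\le2$. Since $R>6N$, a high coordinate stays positive and varies by at most $6N$. So (3.2) holds for high indices.

Put $\delta_j^k=R+(u_j^k)^-$. For $k<K$ and $0\le t\le N$, the induction hypothesis gives
$$u_j^k-u_j^{k-t}\le C\delta_j^k,\qquad \delta_j^{k-t}\le(1+C)\delta_j^k . \tag{3.3}$$
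Fix a low index $i$, and put
$$W=\max\Bigl\{R+(H_K-u_i^K)^+,\ \frac{u_i^K-u_i^{K-1}}C\Bigr\},\qquad V=1.1\,W,\qquad \nu=\log\Delta+\eta CV .$$
It suffices to prove
$$u_i^K-u_i^{K-t}<CW\qquad(1\le t\le N). \tag{3.4}$$
Indeed, the case $t=1$ then shows that $W$ equals the first term of the maximum.

We have $V\ge R$ and $3N(\nu+1)\le R/20+W/20\le W/10$. Also $u_i^K\ge R-W-3N$. Hence
$$u_i^K-3N\nu\ge R-V. \tag{3.5}$$

*Step 2: a path backward in time.* Set $i_0=i$. For $0\le t<3N$, choose an edge $e_t\ni i_t$ satisfying (2.3) at $u^{K-t-1}$. Let $b_t$ be the mean of $u^{K-t-1}$ over the other $d$ members of $e_t$, and let $i_{t+1}$ be one of them with the largest value. Put $h_t=u_{i_t}^{K-t}$. We claim that
$$h_t-u_{i_t}^{K-t-1}\le CV,\qquad h_{t+1}\ge b_t\ge h_t+c_{e_t}-\nu . \tag{3.6}$$

The first inequality implies the second, by (2.1) and (2.3). For $t=0$ the first holds by the definition of $W$. For $t\ge1$, the earlier cases and (3.5) give $h_t\ge R-V$. Then $\delta_{i_t}^{K-t}\le V$, and (3.3) applies. This proves (3.6).

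Combining (3.5) and (3.6) gives
$$b_t-c_{e_t}\ge R-V,\qquad u_{i_t}^{K-t-1}\ge R-(C+1)V, \tag{3.7}$$
$$\sum_{t'<t}c_{e_{t'}}\le V\quad\text{whenever }i_t\text{ is low}. \tag{3.8}$$

Let $j\in e_t$ be low, and let $k=K-t-1$. The number $(Tu^k)_j$ lies between $u_j^k$ and $u_j^{k+1}$. So (2.2) gives
$$R\ge(Tu^k)_j\ge b_t-c_{e_t}+\frac{u^k_{i_t}-u^k_j}d .$$
By (3.7), $u_j^k\ge R-(C+m)V$, so $\delta_j^k\le2CV$. At most three uses of (3.3) now give
$$\delta_j^{k'}\le(2C)^4V\qquad\text{for low }j\in e_t\text{ and }k'\le K-t-1. \tag{3.9}$$

*Step 3: inequalities for edges.* Call an edge *low* if all its members are low. There are two cases.

- **Case A:** every $e_t$ is low. By (3.8), some $t^*\in[2N,3N)$ has $c_{e_{t^*}}\le V/N$. Put $k_0=K-t^*-1$.
- **Case B:** some $e_t$ is not low. Let $t^*$ be the first such $t$, so that $i_{t^*}$ is low. Put $k_0=K-3N$.

Write $e^*=e_{t^*}$. From now on we use only the edges $e_0,\dots,e_{t^*}$. For these define
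$$\sigma_e^k=\frac1m\sum_{j\in e,\ j\text{ low}}u_j^k,\qquad \psi_e^k=(\sigma_e^k)^- .$$
Put $\hat c_e=c_e$ for low edges, and $\hat c_{e^*}=2V$ in Case B. Then
$$r_j^k\ge\frac md\bigl(\sigma_e^k-u_j^k\bigr)-\hat c_e\qquad\text{for low }j\in e. \tag{3.10}$$

For low edges this is (2.2). For $e^*$ in Case B, we must check that
$$\frac1d\sum_{j\in e^*,\ j\text{ high}}u_j^k-c_{e^*}\ge-2V .$$
At time $K-t^*-1$ the left side is at least $b_{t^*}-R-c_{e^*}\ge-V$. It varies by at most $6N\le V$ in the window, so (3.10) follows.

Let $e$ be low and let $f$ meet $e$. Sum (3.10) over the $m$ members of $e$, using $f$ at one shared member and $e$ at the other $d$. This gives
$$\sigma_e^{k+1}\ge(1-\beta)\sigma_e^k+\beta\sigma_f^k-\frac\theta m(d\hat c_e+\hat c_f).$$
Since $0<\beta<1$, it follows that
$$\psi_e^{k+1}\le(1-\beta)\psi_e^k+\beta\psi_f^k+\frac\theta m(d\hat c_e+\hat c_f). \tag{3.11}$$

In Case A, (3.7) gives $\psi_{e^*}^{k_0}\le(1+C/m)V=41V$. By (3.11) with $e=f=e^*$, each step adds at most $\theta V/N$. Hence
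$$\psi_{e^*}^k\le45V\qquad(k_0\le k\le K). \tag{3.12}$$

In Case B, let $e^*$ have $q$ high members, so $1\le q\le d$. Summing (3.10) over its low members gives $\sigma_{e^*}^{k+1}\ge(1-\beta q)\sigma_{e^*}^k-2\theta V$. Here $-\eta\le1-\beta q\le1-\beta$ and $\sigma_{e^*}^k\le V$. Hence
$$\psi_{e^*}^{k+1}\le(1-\beta)\psi_{e^*}^k+3V . \tag{3.13}$$

*Step 4: a shortcut.* Among our edges choose a shortest sequence $f_0,\dots,f_{L'}$ with $i\in f_0$ and $f_{L'}=e^*$ in which consecutive edges meet. By minimality the edges are distinct, and $i$ and the $L'$ linking indices are distinct. So $L'\le n-1$, and every edge before the last is low.

Write $\psi_l=\psi_{f_l}$. In Case A put $L=L'$. In Case B put $L=L'+1$ and $\psi_L=0$. By (3.8), (3.9) and (3.11)–(3.13), in both cases
$$\psi_l^{k+1}\le(1-\beta)\psi_l^k+\beta\psi_{l+1}^k+\kappa_l\qquad(l<L,\ k\ge k_0),$$
where
$$\kappa_l\ge0,\qquad\sum_l\kappa_l\le7V,\qquad\psi_L^k\le45V,\qquad\psi_l^{k_0}\le(2C)^4V .$$

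Fix $k$ with $K-N-1\le k\le K-2$, so that $k-k_0\ge N$. Unfolding the recurrence bounds $\psi_0^k$ by an expectation over the following walk. It starts at $l=0$ at time $k$ and runs backward in time. At each step it pays $\kappa_l$ and advances with probability $\beta$. It stops at $l=L$ or at time $k_0$, and there it pays the value of $\psi$.

The walk spends on average at most $1/\beta\le d$ steps at each $l<L$. By Markov's inequality, it fails to reach $L$ with probability at most $dn/N=(2C)^{-4}$. Therefore
$$\psi_0^k\le45V+7dV+V .$$

Finally, apply (3.10) to $i\in f_0$, and use $u_i^k,u_i^K\le R\le V$ and $\hat c_{f_0}\le2V$. Since $\theta m/d\le1.52$,
$$u_i^K-u_i^{k+1}\le\frac{\theta m}d\bigl(\psi_0^k+R\bigr)+2\theta V\le(63+11m)V\le32mV<CW .$$
This is (3.4), and the induction is complete. ∎

**Theorem 3.5** *Let $\mathcal A$ be weakly irreducible, symmetric and nonnegative, of order $m\ge3$ and dimension $n$. Put $c_m=10^{-13}m^{-8}$. If*
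$$0<\eta\le\frac{c_m}{n(1+\log\Delta)},$$
*then Algorithm 2.3 converges globally and R-linearly.*

*Proof* We have $8m^2(1+2CR)\le24m^2CR\le10^{13}m^8n(1+\log\Delta)$. So Lemma 3.4 applies, and so does Lemma 3.2 with $M=2CR$. Put $B_k=\mathrm e^{mH_k}$.

If $r_i^k>2CR$, then (3.2) gives $u_i^{k+1}<H_{k+1}-R$. Since $n\mathrm e^{-mR}\le1/(32d)$, Lemma 3.2 yields
$$Z_{k+1}\le Z_k-\frac{\Gamma_k}{4d}+\frac{B_{k+1}}{32d}. \tag{3.14}$$

Next we show that
$$B_{k+1}\le\mathrm e^{-m}B_k+2\Gamma_k . \tag{3.15}$$
This is clear if $H_{k+1}=H_k-1$. Otherwise $H_{k+1}=\max(u_i^k,u_i^{k+1})$ for some $i$ with $|r_i^k|>1$. Note that $(1-\mathrm e^{-m/2})^2>0.6$.

- If $r_i^k<-1$, the $i$-th term of $\Gamma_k$ is at least $0.6B_{k+1}$.
- If $r_i^k>1$, then $u_i^{k+1}=H_{k+1}$, so (3.2) gives $r_i^k\le CR$. The $i$-th term is then at least $0.6\,\mathrm e^{-m\eta CR}B_{k+1}\ge B_{k+1}/2$.

This proves (3.15). Together with (3.14) it gives
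$$Z_{k+1}+\frac{B_{k+1}}{32d}\le Z_k+\frac{B_k}{32d}-\frac{\Gamma_k}{8d}.$$
So $Z_k$ is bounded and $\Gamma_k\to0$. Lemma 2.4(3) and Theorem 2.5 finish the proof. ∎

## 4 Global Convergence Analysis for Algorithm 4.1

The whole local range becomes usable if over-relaxation is switched off when the ratio $\bar\lambda/\underline\lambda$ is large. The idea of a Lyapunov safeguard comes from [10]. The test below uses only the numbers $\lambda_i$, which are computed anyway.

**Algorithm 4.1**

*Step 1* Fix $m/(2d)<p<1$ and $x^{(0)}>0$. Put $s=m/(pd)$, so that $s<2$.

*Step 2* For $k=0,1,\dots$, take one step of Algorithm 2.3. Use the parameter $p$ if $\log\bigl(\bar\lambda(x^{(k)})/\underline\lambda(x^{(k)})\bigr)\le3(2-s)$, and the parameter $1$ otherwise.

**Theorem 4.2** *For every weakly irreducible symmetric nonnegative tensor of order $m\ge3$, Algorithm 4.1 converges globally and R-linearly. All but finitely many steps use the parameter $p$.*

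*Proof* For $w>0$, AM–GM gives $\mathcal Aw^m=\mathbb E\prod_l(w/z)(I_l)\le\sum_iw_i^m$. Take $w_i=x_i\lambda_i^{1/m}$, where $\lambda_i=\lambda_i(x)$. Then $\sum_iw_i^m=\mathcal Ax^m$. On the other hand, $\mathrm e^t\ge1+t$ and symmetry give $\mathcal Aw^m\ge\mathcal Ax^m+\sum_ix_i^m\lambda_i\log\lambda_i$. Hence $\sum_ix_i^m\lambda_i\log\lambda_i\le0$.

A step with parameter $p$ from $x=\mathrm e^{u^k}$ therefore satisfies
$$Z_{k+1}-Z_k\le-\sum_ix_i^m\varphi(\log\lambda_i),$$
where
$$\varphi(t)=st\,\mathrm e^t-\mathrm e^{st}+1=st\Bigl(\mathrm e^t-\mathrm e^{st/2}\,\frac{\sinh(st/2)}{st/2}\Bigr).$$
We have $1\le\sinh(y)/y\le\mathrm e^{y^2/6}$ and $s<2$. So $\varphi(t)>0$ for $t<0$ and for $0<t\le3(2-s)$. Since $\underline\lambda\le1$, the test keeps each $\log\lambda_i$ at most $3(2-s)$.

A step with parameter $1$ decreases $Z_k$ by at least $\Gamma_k/(2d)$, by Lemma 3.1. Thus $Z_k$ is nonincreasing and $u^k$ is bounded. The decreases tend to zero, which forces $r^k\to0$ along both kinds of step. By Lemma 2.4(3) the iterates converge. The test is then eventually always passed, and Theorem 2.5 gives the rate. ∎

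## 5 Counterexamples

Throughout this section $m/(2d)<p<1$, so the Perron vector is locally attracting. Equivalently, $0<\eta<(m-2)/m$, and then $\beta<2/m\le2/3$. Convergence fails because a front travels around a ring and overshoots at each step.

Let $\mathcal R_b$ be the symmetric tensor on the indices $\mathbb Z/n\mathbb Z$ with diagonal entries $1$, entries $b$ on the multisets $\{j,\dots,j,j+1\}$, and zeros elsewhere. Its spectral radius is $1+mb$, and
$$\lambda_j(x)=1+b\,(x_{j-1}/x_j)^d+db\,x_{j+1}/x_j . \tag{5.1}$$

We use a moving frame. At step $k$ put $\xi_t=u^k_{k-t}$ and $\mu_t=\lambda_{k-t}$ for $0\le t\le n-1$. With primes denoting the next step, the iteration is
$$\xi_0'=\xi_{n-1}+\beta\log\mu_{n-1},\qquad \xi_{t+1}'=\xi_t+\beta\log\mu_t\quad(t\le n-2). \tag{5.2}$$
Put $g_t=\xi_{t-1}-\xi_t$ for $1\le t\le n-1$, and $J=\sum_tg_t$. Then (5.1) reads
$$\begin{aligned}\mu_0&=1+b\,\mathrm e^{-dg_1}+db\,\mathrm e^{-J},\\ \mu_t&=1+b\,\mathrm e^{-dg_{t+1}}+db\,\mathrm e^{g_t}\qquad(1\le t\le n-2),\\ \mu_{n-1}&=1+b\,\mathrm e^{dJ}+db\,\mathrm e^{g_{n-1}}.\end{aligned} \tag{5.3}$$

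**Theorem 5.1** *Let $0<\eta<(m-2)/m$, $n\ge3/\eta$ and $b\ge1$. For $\mathcal R_b$ there is a nonempty open set of initial vectors from which $\log\bar\lambda(x^{(k)})$ grows exponentially. The same growth occurs, from suitable initial vectors, for the adjacency tensor of a connected $(m^2+1)$-regular $m$-uniform hypergraph with $mn$ vertices and $\ell=O_m(n)$.*

*Proof* Suppose $g\ge0$. By (5.3), the numbers $\log\mu_0$, $\log\mu_t-g_t$ for $1\le t\le n-2$, and $\log\mu_{n-1}-dJ$ all lie in $[0,\log(1+mb)]$. So (5.2) gives
$$g'\ge\Lambda g-\beta\log(1+mb),$$
where $\Lambda$ is the nonnegative matrix defined by
$$(\Lambda g)_1=\eta\sum_tg_t,\qquad(\Lambda g)_2=(1-\beta)g_1,\qquad(\Lambda g)_{t+1}=(1-\beta)g_t+\beta g_{t-1}\quad(2\le t\le n-2).$$

Choose $\gamma_1=1$ and $1-\beta>\gamma_2>\dots>\gamma_{n-1}>1/3$. Then $(\Lambda\gamma)_1>\eta(n+1)/3>1$, and $(\Lambda\gamma)_t>\gamma_t$ for $t\ge2$. Hence there are $\omega>1$ and $\alpha_0>0$ such that $g\ge\alpha\gamma$ with $\alpha\ge\alpha_0$ implies $g'\ge\omega\alpha\gamma$. If initially $g>\alpha_0\gamma$, then at step $k$ we have $\log\bar\lambda\ge dJ\ge\alpha_0\omega^k$.

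For the hypergraph, take disjoint $m$-sets $X_j$ for $j\in\mathbb Z/n\mathbb Z$. The edges are the sets $X_j$ and all sets made of $d$ vertices of $X_j$ and one vertex of $X_{j+1}$. Each vertex has degree $1+m+dm=m^2+1$. The nonzero entries of the adjacency tensor are $1/d!$, and the diameter is at most $n/2$, so $\ell=O_m(n)$. On vectors constant on each $X_j$, the iteration is that of (5.1) with $b=m$. ∎

Positivity of all entries does not restore convergence.

**Theorem 5.2** *For every $0<\eta<(m-2)/m$ there is a symmetric tensor of order $m$, with all entries positive and $\ell\le16m/\eta$, on which Algorithm 2.3 has a nonconstant periodic orbit.*

*Proof* Put $n=\lceil6/\eta\rceil+1$ and $\varepsilon=\frac14\mathrm e^{-2dn}$. Let $\mathcal A=\mathcal R_b+\varepsilon\mathcal E$, where $\mathcal E$ is the all-ones tensor. We look for $(g,b)$ in the box $[\frac12,1]^{n-1}\times[0,\frac1{6m}]$.

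On this box, $\varepsilon\mathcal E$ adds to each $\mu_t$ in (5.3) a continuous function of $g$ lying between $0$ and $\varepsilon(n\mathrm e^n)^d\le1/4$. For $t\le n-2$ we therefore have $0\le\log\mu_t\le3mb+\frac14\le\frac34$. Hence
$$\tilde g_{t+1}:=1-\beta\log\mu_t(g,b)\in[\tfrac12,1].$$

The function $\mu_{n-1}$ is affine and increasing in $b$, and it is at most $5/4$ at $b=0$. So there is a unique $\tilde b>0$ with $\mu_{n-1}(g,\tilde b)=\mathrm e^{(1+J)/\beta}$. Since $\eta J\ge3$,
$$\tilde b\le\mathrm e^{(1+J)/\beta-dJ}=\mathrm e^{(1-\eta J)/\beta}\le\mathrm e^{-m}\le\frac1{6m}.$$

By Brouwer's theorem, the continuous map $(g,b)\mapsto(\tilde g,\tilde b)$ has a fixed point. At that point (5.2) gives $\xi'=\xi+1$. So each step shifts the nonconstant vector $x^{(k)}$ cyclically, up to scaling, and the normalized orbit has period $n$.

Finally, $\rho=1+mb+\varepsilon n^d\le2$ and $D_\varepsilon=1$. Hence $\ell\le1+\log(2/\varepsilon)\le2mn\le16m/\eta$. ∎

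Theorem 5.2, and Theorem 5.1 with $n=\lceil3/\eta\rceil$, show that the order $1/\ell$ in Theorem 3.3 cannot be improved for positive tensors or for hypergraphs of bounded degree. For the dependence on the dimension we obtain the following.

**Corollary 5.3** *Let $m\ge3$ and $n\ge10$. Let $\eta^*(m,n)$ be the supremum of the numbers $\eta_0$ such that Algorithm 2.3 converges globally for all $0<\eta\le\eta_0$ and all weakly irreducible symmetric nonnegative tensors of order $m$ and dimension $n$. Then*
$$\frac{c_m}{n\bigl(1+(m-1)\log n\bigr)}\le\eta^*(m,n)\le\frac3n .$$
*For fixed $m$ and fixed $\Delta_0\ge m+1$, the corresponding threshold for tensors with $\Delta\le\Delta_0$ has exact order $1/n$.*

*Proof* The lower bounds follow from Theorem 3.5. Since $3/n<(m-2)/m$, Theorem 5.1 applies with $\eta=3/n$ to $\mathcal R_1$, which has $\Delta=m+1$. ∎
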